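# Dimension-Free Polynomial Oracle Complexity for Weakly Quasimonotone Equilibrium Problems with Lipschitz Data on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study equilibrium problems over a compact convex set, with a bifunction that is continuous, convex in the second argument and possibly nonsmooth. Without differentiability, quasimonotonicity splits into three conditions. The middle one, weak quasimonotonicity, only restricts the signs of directional derivatives along lines. It follows from pseudomonotonicity, from generalized ∇- or c-monotonicity, and from the connectedness of the solution set on every segment. However, Minty solutions may fail to exist, and gap functions may have local minima that are not global. We devise a deterministic method that solves every such problem to any accuracy. For Lipschitz data with constant $L$ on a set of diameter $D$, it reaches a gap $\varepsilon\le LD$ with $O((LD/\varepsilon)^6\log(2LD/\varepsilon))$ directional subgradients, in any dimension. Under the weakest of the three conditions, no bound polynomial in the dimension and in $LD/\varepsilon$ is possible, even for randomized methods.

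**Keywords** nonsmooth equilibrium problem · generalized monotonicity · bundle methods · oracle complexity

**Mathematics Subject Classification** 90C33 · 90C60 · 47J20

## 1 Introduction

The equilibrium problem [1] is a common format for optimization, variational inequalities, games and fixed point problems. Since it includes the computation of Brouwer fixed points, it requires exponentially many evaluations of the data in the worst case [2]. Efficient methods therefore need some structure, which is usually a form of monotonicity (see [3, 4]). This paper asks how little monotonicity is enough when the data are nonsmooth.

Two mechanisms account for most convergence results. Projection, extragradient and cutting plane methods rely on a Minty solution, that is, a point that none of their cuts can remove [5, 6]. Pseudomonotonicity provides such a point. When one exists, bounds polynomial in the dimension and in $\log(1/\varepsilon)$ are known for Lipschitz variational inequalities [7] and, with a resolvent oracle, for inclusions [8].

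Descent methods rely instead on a gap function, and they need inequalities on the derivatives of the bifunction, such as ∇-monotonicity or c-monotonicity [9, 10]. Building on [11], Bigi, Pappalardo and Passacantando [12] extended both conditions to locally Lipschitz data and gave a convergent method for each of them. Relaxed one-sided Lipschitz inclusions satisfy an inequality of a similar kind, and they are solved in [13, 14] under a restriction on the conditioning.

For smooth data, all the above monotonicity conditions make a single gradient map quasimonotone. For nonsmooth data this map is set-valued, and the quantifiers in the definition can be placed in three inequivalent ways. The strongest gives classical quasimonotonicity. The middle one is called *weak quasimonotonicity*, and it has been used in existence theory [15]. We show that it covers both pseudomonotonicity and the two conditions of [12]. However, both convergence mechanisms can fail under it, and we know of no earlier polynomial complexity bound for this class.

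We prove two main results for continuous bifunctions on compact convex sets.

- Every weakly quasimonotone problem can be solved to any accuracy by one method. For Lipschitz data, the number of directional subgradients it uses is polynomial in the inverse relative accuracy and independent of the dimension (Theorems 4.1 and 4.2).
- The third placement of the quantifiers gives an intractable class, even for Lipschitz data (Theorem 5.1).

In particular, a Lipschitz problem has polynomial oracle complexity as soon as its solution set on each segment is an interval.

The method keeps a bundle of cuts generated at nearby points, in the spirit of [16, 17]. As in Haugazeau's method [18], it measures progress by the distance of a fixed point from the intersection of the cuts. Its inner loop is a perceptron iteration [19]. The new ingredient is a way to move the bundle without losing progress: the cuts are transported along segments, and a bisection finds two nearly coincident bundles whose union is better than the original one.

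Section 2 introduces the problem, the oracle and the bundles. Section 3 compares the monotonicity conditions. Section 4 describes the method and bounds its complexity, while Section 5 proves the lower bound.

## 2 Equilibria, Slopes and Bundles

Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex, with diameter at most $D$. Let $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be continuous, with $f(x,\cdot)$ convex and $f(x,x)=0$ for all $x$. These assumptions hold throughout. The equilibrium problem is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in C. \tag{EP}$$

A *Minty solution* is a point $x^*\in C$ with $f(x,x^*)\le0$ for all $x\in C$. We measure accuracy by the gap function

$$\varphi(x):=\max\{-f(x,y): y\in C\},$$

which is continuous and nonnegative on $C$, and vanishes exactly at the solutions. A point $x\in C$ with $\varphi(x)\le\varepsilon$ is an *$\varepsilon$-solution*. The regularized gap functions of [12] are bounded above by $\varphi$, so our upper bounds apply to them too.

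Let $A(x)$ be the subdifferential of $f(x,\cdot)$ at $x$. The *slope* of $f$ at $x$ in the direction $d$ is

$$\sigma(x;d):=\inf_{s>0}\frac{f(x,x+sd)}{s}=\max_{u\in A(x)}\langle u,d\rangle .$$

It is sublinear in $d$. It is upper semicontinuous in $x$, being an infimum of continuous functions. Continuity of $f$ also gives a constant $M>0$ with $\|u\|\le M$ for all $x\in C$ and $u\in A(x)$.

Our method accesses $f$ only as follows.

**Oracle** Given $x\in C$ and $d\in\mathbb R^n$, return a *directional subgradient*, that is, some $u\in A(x)$ with $\langle u,d\rangle=\sigma(x;d)$.

An oracle of this type is used in [17]. If $f(x,\cdot)$ is differentiable, it returns the gradient. If $f(x,\cdot)$ is a maximum of finitely many smooth convex functions, it can return the active gradient that is steepest along $d$.

The modulus of continuity of $f$ in its first argument is

$$\omega(s):=\max\{|f(x,y)-f(x',y)| : x,x',y\in C,\ \|x-x'\|\le s\}.$$

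Polynomial bounds need the following assumption, which holds for some $L$ whenever $f$ is locally Lipschitz continuous.

**Assumption (L)** $\omega(s)\le Ls$ for all $s\ge 0$, and $\|u\|\le L$ for all $x\in C$ and $u\in A(x)$.

A *cut* is a pair $(x,u)$ with $x\in C$ and $u\in A(x)$, and $x$ is its *base point*. A *bundle* $B$ is a finite set of cuts. We set

$$g_B(z):=\max_{(x,u)\in B}\langle u,z-x\rangle,\qquad Y(B):=\{z\in C: g_B(z)\le0\},$$

with $g_\emptyset\equiv-\infty$. Given $\rho>0$, the bundle is *conclusive* if $g_B\ge-\rho$ on $C$. If it is not conclusive, then $Y(B)$ is nonempty, closed and convex.

**Lemma 2.1** *If $B$ is conclusive and its base points are within distance $s$ of each other, then each of them satisfies $\varphi\le\rho+\omega(s)$.*

*Proof* Let $\bar x$ be a base point and let $z\in C$. Some $(x,u)\in B$ satisfies $f(x,z)\ge\langle u,z-x\rangle\ge-\rho$. Hence $f(\bar x,z)\ge-\rho-\omega(s)$. □

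## 3 Weak Quasimonotonicity

A single-valued map $F$ is quasimonotone if $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$. For the set-valued map $A$, each inequality can be required for some element or for all elements. This leads to the following implications, for $x,y\in C$:

$$\sigma(x;y-x)>0\ \Longrightarrow\ \sigma(y;x-y)\le0\qquad(\text{some}\Rightarrow\text{all}),\tag{1}$$

$$\sigma(x;y-x)>0\ \Longrightarrow\ \sigma(y;y-x)\ge0\qquad(\text{some}\Rightarrow\text{some}),\tag{2}$$

$$\sigma(x;x-y)<0\ \Longrightarrow\ \sigma(y;y-x)\ge0\qquad(\text{all}\Rightarrow\text{some}).\tag{3}$$

The remaining pattern, all $\Rightarrow$ all, is the contrapositive of (2) with $x$ and $y$ exchanged. Since $\sigma(x;d)+\sigma(x;-d)\ge0$, condition (1) implies (2), and (2) implies (3). The three coincide when $A$ is single-valued.

**Definition 3.1** $f$ is called *weakly quasimonotone* on $C$ if (2) holds for all $x,y\in C$.

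In other words, the forward slope never passes from positive to negative along a line. Below, $f_x^\circ$ is Clarke's directional derivative in the first argument, and $f_y'$ is the directional derivative in the second.

**Proposition 3.1** *Each of the following conditions makes $f$ weakly quasimonotone on $C$:*

*a) $f(\cdot,y)$ is locally Lipschitz continuous for each $y\in C$, and*

$$f_x^\circ((x,y);x-y)+f_y'((x,y);x-y)\le0\quad\text{for all }x,y\in C;\tag{4}$$

*b) $f(x,y)>0$ implies $f(y,x)\le0$ for all $x,y\in C$, as happens when $f$ is monotone or pseudomonotone;*

*c) $f(\cdot,y)$ is quasiconcave on $C$ for each $y\in C$;*

*d) for every segment $I\subseteq C$, problem (EP) with $I$ in place of $C$ has a connected solution set.*

*Proof* Let $x,y\in C$ and $d=y-x$, with $\sigma(x;d)>0$. We must show that $\sigma(y;d)\ge0$. By upper semicontinuity, it is enough to show that $\sigma(z;d)\ge0$ for $z\in[x,y[$.

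a) Fix $s\in\,]0,1[$ and let $\psi(t)=f(x+td,x+(t+s)d)$ for $t\in[0,1-s]$. Given $t>0$, put $p=x+td$ and $q=p+sd$. For $0<h\le\min\{t,\tau\}$, convexity gives

$$\frac{\psi(t-h)-\psi(t)}{h}\le\frac{f(p-hd,q-\tau d)-f(p-hd,q)}{\tau}+\frac{f(p-hd,q)-f(p,q)}{h}.$$

Letting $h\downarrow0$ and then $\tau\downarrow0$, we obtain

$$\limsup_{h\downarrow0}\frac{\psi(t-h)-\psi(t)}{h}\le f_y'((p,q);-d)+f_x^\circ((p,q);-d)\le0,$$

by (4) and $p-q=-sd$. Thus the continuous function $\psi$ is nondecreasing. Dividing $\psi(t)\ge\psi(0)$ by $s$ and letting $s\downarrow0$ yields

$$\sigma(z;d)\ge\sigma(x;d)\quad\text{for all }z\in[x,y[.\tag{5}$$

The sign of $\sigma(x;d)$ was not used to derive (5).

b) We have $f(x,y)\ge\sigma(x;d)>0$. Hence $\sigma(y;-d)\le f(y,x)\le0$, so even (1) holds.

c) Let $z\in[x,y[$ and $q=z+sd$ with $s>0$ small. Then $f(x,q)>0$ and $z\in[x,q]$. Hence $f(z,q)\ge\min\{f(x,q),f(q,q)\}=0$, and so $\sigma(z;d)\ge0$.

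d) Suppose $\sigma(y;d)<0$. Then $\sigma(y;-d)>0$, so both $x$ and $y$ solve the problem on $[x,y]$. The points $z\in[x,y[$ close to $y$ satisfy $\sigma(z;d)<0$ and do not solve it. The solution set is therefore disconnected, a contradiction. □

*Remark 3.1* Strict generalized ∇-monotonicity [12, Definition 3.1] is (4) with a strict inequality for $x\neq y$. Generalized c-monotonicity [12, Definition 3.2] is the inequality $f_x^\circ((x,y);x-y)\le f(x,y)$. It implies (4), since $f_y'((x,y);x-y)\le-f(x,y)$. Thus both conditions fall under a), and the closedness assumption (A2) of [12] is not needed.

**Proposition 3.2** *If $f_1,\dots,f_k$ are weakly quasimonotone on $C$ and $p_1,\dots,p_k$ are positive continuous functions, then $f(x,y)=\max_i p_i(x)f_i(x,y)$ is weakly quasimonotone on $C$.*

*Proof* Since every $f_i$ vanishes on the diagonal, $\sigma(x;d)=\max_i p_i(x)\sigma_i(x;d)$. Apply (2) to an index that attains the maximum at $x$. □

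Both mechanisms recalled in the introduction fail on very simple members of this class.

*Example 3.1* Let $C=[0,1]^2$ and

$$f(x,y)=(1+2x_1)\,(|y_2-x_2|-y_1+x_1).$$

The sign of $\sigma(x;d)$ does not depend on $x$, so (2) holds. Condition (1) fails in the vertical direction. Inequality (5), and hence (4), fails in the horizontal direction. There is no Minty solution, because $f((1,x_2),x^*)>0$ whenever $x_2\ne x_2^*$.

For any $\alpha>0$, the regularized gap function $\max_{y\in C}\{-f(x,y)-\frac\alpha2\|y-x\|^2\}$ depends on $x_1$ only. Its derivative at $x_1=0$ is $(2+\alpha)\min\{1,1/\alpha\}-1>0$. The points with $x_1=0$ are therefore local minima for every $\alpha$, although the solutions are the points with $x_1=1$.

## 4 Algorithm

By Lemma 2.1, we need a conclusive bundle whose base points are close together. Fix an anchor $a\in C$. For a bundle $B$ that is not conclusive, let $y(B)$ be the projection of $a$ onto $Y(B)$. Each iteration will increase $\|y(B)-a\|^2$ by a fixed amount, while keeping the base points in a small ball.

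Weak quasimonotonicity is used in just one way. If a cut based at $x$ removes a point $z$, then at every point of $]x,z]$ the oracle can supply a cut that is nonnegative at $z$. We use this to slide the bundle towards $y(B)$, reproducing its effect only near $y(B)$. Convexity turns this local information into a global alternative, which drives a bisection.

Given $0<\delta\le D$ and $\rho>0$, set

$$\kappa=\frac{\delta^2}{32D^2},\qquad N=\Big\lfloor\Big(\frac{M\delta}{\kappa\rho}\Big)^2\Big\rfloor+1,\qquad K=\Big\lceil\frac{8D^2}{\delta^2}\Big\rceil,\qquad J=\Big\lceil\log_2\frac{KD}{\delta}\Big\rceil .$$

The following procedure takes a bundle $B$ that is not conclusive and a number $t\in\,]0,1]$. Here $P_Q$ denotes the projection onto $Q$.

**Procedure Sweep$(B,t)$**

0. Let $y=y(B)$ and $Q_1=\{z\in C:\|z-y\|\le\delta\}$. If $t=1$, set $Q=Q_1$. Otherwise set
$$Q=\{z\in Q_1:\langle y-a,z-y\rangle\le-\kappa D^2\}.$$
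If $Q=\emptyset$, return the empty bundle. Otherwise set $z^0=P_Q(y)$ and $i=0$.
1. If $t=1$, set $x^i=z^i$. Otherwise choose $(x,u)\in B$ with $\langle u,z^i-x\rangle>0$, and set $x^i=(1-t)x+tz^i$.
2. Obtain $u^i$ from the oracle at $x^i$ with direction $z^i-x^i$.
3. Set $z^{i+1}=P_Q(z^i-\kappa\rho\,u^i/M^2)$ and $i=i+1$. If $i<N$, go to Step 1. Otherwise return $\{(x^j,u^j):0\le j<N\}$.

Step 1 is well defined. Indeed, the projection $y$ satisfies

$$\langle y-a,z-y\rangle\ge0\quad\text{for all }z\in Y(B),\tag{6}$$

so $Q$ is disjoint from $Y(B)$ when $t<1$.

**Lemma 4.1** *If $f$ is weakly quasimonotone on $C$, then $B'=\mathrm{Sweep}(B,t)$ satisfies $g_{B'}(z)>-\kappa\rho$ for all $z\in Q$.*

*Proof* We first show that

$$\langle u^i,z^i-x^i\rangle\ge0\quad\text{for all }i.\tag{7}$$

This is trivial for $t=1$. For $t<1$, both $x^i-x$ and $z^i-x^i$ are positive multiples of $z^i-x$. The choice of $(x,u)$ gives $\sigma(x;x^i-x)>0$. Hence (2) gives $\sigma(x^i;z^i-x^i)\ge0$, which is (7).

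Suppose that $z\in Q$ satisfies $g_{B'}(z)\le-\kappa\rho$. Then (7) implies $\langle u^i,z^i-z\rangle\ge\kappa\rho$ for all $i$. Since $P_Q$ is nonexpansive and $\|u^i\|\le M$,

$$\|z^{i+1}-z\|^2\le\|z^i-z\|^2-(\kappa\rho/M)^2 .$$

Also $\|z^0-z\|\le\|y-z\|\le\delta$. Therefore $N(\kappa\rho/M)^2\le\delta^2$, against the choice of $N$. □

Keep $y=y(B)$ fixed. For any bundle $B'$, define the convex set

$$S(B'):=\{z\in Y(B'):\ \|z-a\|^2\le\|y-a\|^2+\delta^2/8\}.$$

Call $B'$ *inner* if $\|z-y\|<\delta/2$ for all $z\in S(B')$, and *outer* if $\|z-y\|>\delta/2$ for all $z\in S(B')$. If $S(B')$ is empty, then $B'$ is both.

**Lemma 4.2** *Let $f$ be weakly quasimonotone on $C$. Suppose that neither $B$ nor $B'=\mathrm{Sweep}(B,t)$ is conclusive. Then:*

*a) $B$ is inner;*

*b) if $t=1$, then $B'$ is outer;*

*c) if $t<1$, then $B'$ is inner when $\|y(B')-y\|<\delta/2$, and it is outer otherwise.*

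*Proof* We use the identity

$$\|z-a\|^2=\|y-a\|^2+2\langle y-a,z-y\rangle+\|z-y\|^2.\tag{8}$$

By (6) and (8), every $z\in S(B)$ satisfies $\|z-y\|^2\le\delta^2/8$. This proves a).

Since $B'$ is not conclusive, some $\bar z\in C$ has $g_{B'}(\bar z)<-\rho$. Suppose that $z\in Y(B')$ and $\|z-y\|\le\delta/2$, and put $z'=(1-\kappa)z+\kappa\bar z$. Then $g_{B'}(z')\le-\kappa\rho$, so Lemma 4.1 gives $z'\notin Q$. On the other hand, $\|z'-z\|\le\kappa D\le\delta/2$, so $z'\in Q_1$.

If $t=1$, this is a contradiction. Hence no such $z$ exists, and b) follows.

If $t<1$, then $z'\in Q_1\setminus Q$ means that $\langle y-a,z'-y\rangle>-\kappa D^2$. Consequently,

$$\langle y-a,z-y\rangle>-2\kappa D^2=-\delta^2/16.$$

If $\|z-y\|=\delta/2$, then (8) gives $\|z-a\|^2>\|y-a\|^2+\delta^2/8$. Thus $S(B')$ does not meet the sphere with centre $y$ and radius $\delta/2$. Being convex, it lies entirely on one side of this sphere. If it is nonempty, it contains $y(B')$. This proves c). □

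So the bundle is inner at $t=0$ and outer at $t=1$, and each intermediate bundle is of one of the two types. Bisection finds an inner bundle and an outer bundle with nearly equal values of $t$. No continuity in $t$ is needed for this.

**Algorithm 1**

0. Choose $a\in C$, $\delta\in\,]0,D]$ and $\rho>0$. Set $B=\emptyset$.
1. Set $(t^-,B^-)=(0,B)$ and $(t^+,B^+)=(1,\mathrm{Sweep}(B,1))$.
2. Repeat the following $J$ times. Set $t=(t^-+t^+)/2$ and $B'=\mathrm{Sweep}(B,t)$. If $\|y(B')-y(B)\|<\delta/2$, set $(t^-,B^-)=(t,B')$. Otherwise set $(t^+,B^+)=(t,B')$.
3. Set $B=B^-\cup B^+$ and go to Step 1.

*Stopping rule.* As soon as a bundle formed at any step is conclusive, STOP and return one of its base points.

**Theorem 4.1** *If $f$ is weakly quasimonotone on $C$, then Algorithm 1 stops after at most $K(J+1)N$ oracle calls. It returns a point $\bar x\in C$ with*

$$\varphi(\bar x)\le\rho+\omega(4\delta).$$

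*In particular, every cluster point of the outputs for $\delta,\rho\downarrow0$ solves (EP).*

*Proof* Let $B_k$ be the bundle at the start of iteration $k=0,1,\dots$, and put $y^k=y(B_k)$. In particular, $y^0=a$.

We first bound the number of iterations. By Lemma 4.2, $B^-$ is inner and $B^+$ is outer throughout iteration $k$. At Step 3 we therefore have

$$S(B^-\cup B^+)=S(B^-)\cap S(B^+)=\emptyset .$$

Unless the algorithm stops, this means that

$$\|y^{k+1}-a\|^2>\|y^k-a\|^2+\delta^2/8.$$

Since $\|y^k-a\|\le D$, iteration $k$ can start only if $k<8D^2/\delta^2$. There are thus at most $K$ iterations. Each uses at most $J+1$ sweeps, and each sweep makes at most $N$ oracle calls.

We now show by induction that the base points of $B_k$ lie in a ball with some centre $c^k\in C$ and radius

$$r_k=\delta+k\,2^{-J}D .$$

This is trivial for $B_0=\emptyset$. Suppose that it holds for $k$, and put $c(t)=(1-t)c^k+ty^k\in C$.

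For $t<1$, a base point of $\mathrm{Sweep}(B_k,t)$ has the form $(1-t)x+tz$, where $\|x-c^k\|\le r_k$ and $\|z-y^k\|\le\delta\le r_k$. It is therefore within distance $r_k$ of $c(t)$. The same conclusion holds for $t=1$, and for $B_k$ itself with $t=0$.

At Step 3 we have $t^+-t^-=2^{-J}$, so $\|c(t^+)-c(t^-)\|\le2^{-J}D$. Hence the claim holds for $k+1$ with $c^{k+1}=c(t^-)$.

Every bundle formed by the algorithm thus has its base points in a ball of radius $r_K\le2\delta$. Lemma 2.1 gives the estimate for $\varphi(\bar x)$. The last assertion follows because $\varphi$ is continuous and $\omega(s)\to0$ as $s\downarrow0$. □

**Theorem 4.2** *Suppose that $f$ is weakly quasimonotone on $C$ and that (L) holds. Let $0<\varepsilon\le LD$ and $\Lambda=LD/\varepsilon$. With $M=L$, $\rho=\varepsilon/2$ and $\delta=\varepsilon/(8L)$, Algorithm 1 returns an $\varepsilon$-solution after at most*

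$$c\,\Lambda^6\log(2\Lambda)$$

*oracle calls, where $c$ is an absolute constant.*

*Proof* These choices give $\rho+\omega(4\delta)\le\varepsilon$, together with

$$K=\lceil512\Lambda^2\rceil,\qquad N=\lfloor2^{18}\Lambda^4\rfloor+1,\qquad J=\lceil\log_2(8K\Lambda)\rceil.$$

Apply Theorem 4.1. □

The algorithm never evaluates a gap function. Between oracle calls it only solves convex problems built from $C$, a ball and affine functions.

*Remark 4.1* Weak quasimonotonicity is used only to obtain (7), which can be checked during the run. The algorithm can therefore be applied with no monotonicity assumption. Within the same number of calls, it either returns a point as in Theorem 4.1 or finds a pair $(x,x^i)$ that violates (2). In the second case, the proof of Proposition 3.1 d) shows that the solution set on the segment $[x,x^i]$ is disconnected.

*Remark 4.2* The proof of Theorem 4.2 uses no compactness. It applies to a bounded closed convex subset of a Hilbert space, provided that each $f(x,\cdot)$ is convex and continuous and (L) holds. In that setting, weak quasimonotonicity implies $\inf_C\varphi=0$ without any weak continuity assumption. Lipschitz continuity alone does not, since the unit ball of an infinite-dimensional Hilbert space has Lipschitz self-maps with no approximate fixed points [20].

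## 5 A Lower Bound

We now show that (2) cannot be replaced by (3). The lower bound allows a stronger oracle: a *query* at $x\in C$ reveals the whole function $f(x,\cdot)$. It therefore also covers methods that evaluate gap functions exactly.

**Theorem 5.1** *For every $m\ge1$ there are a compact convex set $C\subseteq\mathbb R^{384m^2}$ of diameter $D$, numbers $L,\varepsilon>0$ with $LD/\varepsilon=O(m^8)$, and a family of bifunctions satisfying (L) and (3) on $C$, with the following property. For any randomized method that makes at most $2^m-2$ queries, there is a member of the family on which the method returns an $\varepsilon$-solution with probability less than $5^{-m}$.*

The construction combines a doubling recursion in the style of Klee and Minty [21] with the standard device of hidden random directions [22, 23].

Let $\ell=384m$, and write $x=(x^0,\dots,x^{m-1})$ with $x^k\in\mathbb R^\ell$. Let $C$ be the product of the $m$ unit balls, so that $D=2\sqrt m$. Let $W$ be the set of the $2^m-1$ binary words $w$ of length $|w|<m$, including the empty word $\emptyset$. The family is indexed by the choice of unit vectors $e_w\in\mathbb R^\ell$, $w\in W$.

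Write $[s]=\min\{1,\max\{0,s\}\}$ and $s_w=\langle e_w,x^{|w|}\rangle$. Define the following functions of $x$:

$$\mu_\emptyset=0,\qquad\mu_{w0}=\min\{\mu_w,\tfrac18-s_w\},\qquad\mu_{w1}=\min\{\mu_w,s_w-\tfrac12\},$$

$$\alpha_w=[\,1+|w|+8m\mu_w\,].$$

Call $w$ *active* at $x$ if $\alpha_w>0$. An active word has $\mu_w>-1/8$. The values of $\mu$ at two different words of equal length add up to at most $-3/8$, as one sees at the place where the words branch. Hence at most one word of each length is active.

For each *level* $k=0,\dots,m-1$, put

$$b^k=\sum_{|w|=k}\alpha_we_w,\qquad r^k=b^k-x^k,\qquad\chi_k=[\,4\|r^k\|-1\,],$$

$$\lambda_k=\max_{i\ge k}\chi_i-\max_{i>k}\chi_i,$$

where an empty maximum is $0$. Finally, let $\vartheta=1/(400m^2)$ and define

$$v(x)=(\lambda_0r^0,\dots,\lambda_{m-1}r^{m-1}),$$

$$f(x,y)=(1-\vartheta^2/2)\,\|v(x)\|\,\|y-x\|-\langle v(x),y-x\rangle .$$

This bifunction satisfies the standing assumptions. We will use three immediate facts:

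- $\lambda_k\ge0$ and $\sum_k\lambda_k=\max_k\chi_k\le1$;
- $\lambda_k>0$ implies $\|r^k\|>1/4$;
- $\chi_i=1$ implies $\lambda_k=0$ for all $k<i$.

**Lemma 5.1** *For every choice of the vectors $e_w$:*

*a) assumption (L) holds with $L=1160m^2$;*

*b) condition (3) holds on $C$;*

*c) if $x\in C$ and $\chi_k=1$ for some $k$, then $\varphi(x)\ge\vartheta^2/(32m)$.*

*Proof* a) Each $\alpha_w$ is $8m$-Lipschitz. At most one word per level is active, so $b^k$ is $16m$-Lipschitz. Moreover, $b^k$ depends only on $x^0,\dots,x^{k-1}$. It follows that $r^k$ is $17m$-Lipschitz and $\lambda_k$ is $136m$-Lipschitz.

On $C$ we have $\|r^k\|\le2$ and $\|v\|\le2$. Hence $v$ is $289m^{3/2}$-Lipschitz there. For $y\in C$, the function $f(\cdot,y)$ is then Lipschitz on $C$ with constant $2D\cdot289m^{3/2}+4\le L$. The elements of $A(x)$ have norm at most $4$.

b) Suppose that $p,q\in C$ satisfy $\sigma(p;p-q)<0$ and $\sigma(q;q-p)<0$. Put $\xi=(p-q)/\|p-q\|$. The definition of $f$ gives

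$$\Big\|\frac{v(p)}{\|v(p)\|}-\xi\Big\|<\vartheta,\qquad\Big\|\frac{v(q)}{\|v(q)\|}+\xi\Big\|<\vartheta .$$

Let $k$ be the first level with $\|\xi^k\|\ge3\vartheta$. It exists because $3\vartheta\sqrt m<1$. Put $e=\xi^k/\|\xi^k\|$.

The $k$-th block of $v(p)$ is nonzero, and the cosine of its angle with $e$ is at least

$$\frac{\|\xi^k\|-\vartheta}{\|\xi^k\|+\vartheta}\ge\frac12 .$$

This block is a positive multiple of $r^k(p)$, and $\|r^k(p)\|>1/4$. Hence $\langle r^k(p),e\rangle>1/8$. Likewise, $\langle r^k(q),e\rangle<-1/8$. Since $\langle p^k-q^k,e\rangle>0$, the minimality of $k$ yields

$$\tfrac14<\langle r^k(p)-r^k(q),e\rangle\le\|b^k(p)-b^k(q)\|\le16m\cdot3\vartheta\sqrt m\,D=0.24,$$

a contradiction.

c) Each block of $x+v(x)$ is a convex combination of $x^k$ and $b^k$, so $x+v(x)\in C$. Thus $\varphi(x)\ge\vartheta^2\|v(x)\|^2/2$. Since $\sum_k\lambda_k=1$, we also have $\|v(x)\|^2\ge\sum_k\lambda_k^2/16\ge1/(16m)$. □

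Write $1^j$ for a string of $j\ge0$ ones. Call $R\subseteq W$ *closed* if, whenever $w\in R$, every word $w01^j$ of $W$ lies in $R$. Call $x\in C$ *typical for $R$* if $s_w\le1/8$ for all $w\notin R$. The set $R$ will record the vectors $e_w$ that have been revealed.

**Lemma 5.2** *Let $R$ be closed and let $x$ be typical for $R$.*

*a) The vector $v(x)$ can be computed from $x$, the vectors $(e_w)_{w\in R}$ and at most one further vector $e_{\bar w}$. The choice of $\bar w$ depends only on $x$, $R$ and $(e_w)_{w\in R}$, and the set $R\cup\{\bar w\}$ is closed.*

*b) If $R\ne W$, then $\chi_k=1$ for some $k$.*

*Proof* Suppose that $\alpha_w=1$ and $\chi_{|w|}<1$. Then $\|e_w-x^{|w|}\|<1/2$, so $s_w>1/2$ and $w\in R$. If $w1\in W$, we also get $\mu_{w1}=\mu_w$ and $\alpha_{w1}=1$. Induction gives the following fact.

(i) If $\alpha_w=1$ and $\chi_i<1$ for all $i\ge|w|$, then all the words $w1^j$ of $W$ are active and lie in $R$.

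Next, if $w\notin R$ is active and $w0\in W$, then $\mu_{w0}=\mu_w$, and so $\alpha_{w0}=1$. Thus (i) implies a second fact.

(ii) If $w\notin R$ is active, then either $\chi_i=1$ for some $i>|w|$, or all the words $w01^j$ of $W$ are active and lie in $R$.

a) For $w\notin R$, replacing $s_w$ by $0$ changes none of the numbers $\alpha$. Indeed, for both values of $s_w$ we have $\mu_{w0}=\mu_w$, and all the words beginning with $w1$ are inactive. So all the numbers $\alpha$ can be computed from the known vectors.

Call a level *hidden* if it has an active word outside $R$. At every other level $i$, both $r^i$ and $\chi_i$ are known. If no level is hidden, we are done. Otherwise let $k$ be the largest hidden level, and let $\bar w$ be its active word.

If $\chi_i=1$ for some $i>k$, then $\lambda_j=0$ for $j\le k$, and the remaining blocks of $v(x)$ are known.

Otherwise (ii) shows that $R\cup\{\bar w\}$ is closed, and $e_{\bar w}$ determines $r^k$. If there is no other hidden level, then $v(x)$ is now known. If there is one, let $k'$ be the largest hidden level below $k$. Since the active word of level $k$ is not in $R$, fact (ii) gives $\chi_i=1$ for some $i>k'$. Hence $\lambda_j=0$ for $j\le k'$, and the remaining blocks are known.

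b) Suppose that $\chi_k<1$ for all $k$. Since $\alpha_\emptyset=1$, fact (i) puts every word $1^j$ in $R$. Every other word has the form $w01^j$ with $w$ shorter. Closedness and induction on the length give $R=W$. □

*Proof of Theorem 5.1* Set $\varepsilon=\vartheta^2/(64m)$, so that $LD/\varepsilon=O(m^8)$. Choose the vectors $e_w$ independently and uniformly on the unit sphere, and fix the random seed of the method. We may assume that a query at $x$ returns $v(x)$, since this vector determines $f(x,\cdot)$.

Run the method against the following simulated oracle, starting from $R=\emptyset$. At each query, the oracle carries out the computation of Lemma 5.2 a) as if the point were typical. When the computation calls for $e_{\bar w}$, the oracle inspects this vector and adds $\bar w$ to $R$. If doing so would destroy closedness, it returns $0$ instead and inspects nothing.

The simulation uses only the vectors indexed by $R$. Conditionally on the past, the other vectors therefore remain independent and uniform. For a uniform unit vector $e\in\mathbb R^\ell$ and a fixed $z$ with $\|z\|\le1$, the spherical cap estimate [24, Lemma 2.2] gives

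$$\Pr\{\langle e,z\rangle>1/8\}\le\exp(-\ell/128)=\exp(-3m).$$

There are fewer than $2^m$ words, and fewer than $2^m$ points among the queries and the output. Hence, except with probability at most $4^m\exp(-3m)<5^{-m}$, each of these points is typical for the current set $R$.

In that event, the simulated run coincides with the true run. At its end $R$ has at most $2^m-2$ elements, so $R\ne W$. By Lemmas 5.2 b) and 5.1 c), the output has gap at least $2\varepsilon$. Averaging over the seed shows that some choice of the vectors $e_w$ gives success probability less than $5^{-m}$. □

## 6 Conclusions

For Lipschitz equilibrium problems on compact convex sets, a sign condition along lines is enough for dimension-free polynomial oracle complexity. The condition covers the pseudomonotonicity used by projection methods, as well as the generalized ∇- and c-monotonicity used by descent methods. Weakening one quantifier in it makes the problem intractable, although the two conditions agree for smooth data.

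Some questions remain open. We do not claim that the exponent $6$ is optimal. The class contains Lipschitz convex minimization, so a dimension-free exponent cannot be smaller than $2$ [22]. The constants of Algorithm 1 are conservative, and the method has not been tested numerically.

Finally, we do not know whether a bound polynomial in $n$ and $\log(LD/\varepsilon)$ is possible under weak quasimonotonicity, or even under the stronger conditions of [12].
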